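# On the Complexity of Envy-Free Cake Cutting with Few Types of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider connected $\epsilon$-envy-free cake cutting when the $n$ players have only $k$ distinct utility functions, all monotone and Lipschitz. Two types admit an algorithm polynomial in $n$ and $\log(1/\epsilon)$. For every sufficiently large constant $n$, three types make the problem PPAD-complete, even for additive utilities given by polynomial-time algorithms.

For such $n$ we also find matching bounds on the deterministic query complexity. It is $\Theta(1/\epsilon)$ for three types whose utilities are additive or have slopes bounded away from zero. It is $\Theta(1/\epsilon^2)$ for four or more types whose utilities need not be additive.

## 1 Introduction

A cake $[0,1]$ is to be cut into $n$ intervals, one for each player, so that nobody values another piece more than $\epsilon$ above her own. Such an allocation always exists [S]. If all players have the same monotone utility, binary search finds one. How many different opinions does it take to make the problem hard?

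Deng, Qi and Saberi [DQS] proved PPAD-completeness and a query bound of $\Theta((1/\epsilon)^{d-1})$ for $d+1$ players. They also gave an $O(\log^2(1/\epsilon))$ algorithm for three players with monotone utilities. As Hollender and Rubinstein [HR] point out, their hard instances let a preference depend on the whole partition. For Lipschitz utilities defined on intervals and fixed $n$, reading everything on a grid takes only $O(1/\epsilon^2)$ queries. For additive utilities, $O(1/\epsilon)$ queries suffice [BN].

Polylogarithmic algorithms are now known for four monotone players [HR] and for five [MS, FHLT]. Kawase, Roy and Sanpui [KRS] proved PPAD-completeness for additive utilities and a growing number of players. Mackenzie and Suzuki [MS] proved it for thirteen additive players, and gave an $\Omega(\epsilon^{-1/3})$ query bound for seven. This is the best previous lower bound we know of for a fixed number of monotone players. All these results count players. Barman and Kulkarni [BK] count distinct utilities, and give an approximation scheme when that number is small relative to $\epsilon n$.

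Say that two players have the same *type* if they have the same utility. We prove three results. 1) For every sufficiently large constant $n$, the problem is PPAD-complete with three additive types. 2) For such $n$, deterministic algorithms need $\Omega(1/\epsilon)$ queries with three additive types, and $\Omega(1/\epsilon^2)$ with four monotone types. 3) Two monotone types need only polylogarithmically many queries. For fixed $n$, three types need only $O(1/\epsilon)$ if they are *strongly monotone*, meaning that their slopes are bounded away from zero.

The deterministic query complexity for Lipschitz utilities and large constant $n$ is therefore as follows.

| Types | Additive | Strongly monotone | Monotone |
|---|---|---|---|
| $k\le2$ | polylogarithmic | polylogarithmic | polylogarithmic |
| $k=3$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ | $\Omega(1/\epsilon)$, $O(1/\epsilon^2)$ |
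| $k\ge4$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon^2)$ | $\Theta(1/\epsilon^2)$ |

So the three-player algorithm of [DQS] cannot be extended to three utility functions. Their bound $\Theta((1/\epsilon)^{d-1})$ is correct for $d+1$ strongly monotone *types* when $d=2,3$, and for no larger $d$. The upper bound of [BN] has the optimal dependence on $\epsilon$. Our constant $n$ is not explicit, whereas [MS] need only seven or thirteen players.

**Counting pieces.** An envy-free partition is almost determined by the value each type gives to its favorite piece. With $d+1$ types, these values have $d$ degrees of freedom. We place many pieces on which two types are nearly tied, and each tie acts as a vote. Every type must receive as many pieces as it has members, and this forces the votes to locate a zero of a $d$-dimensional map. Expressing cuts as partial sums of values, with an average subtracted, is a device also used in [KRS, MS].

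**Tight lower bounds.** A utility sees only the two endpoints of a piece, and an additive utility sees them separately. The hard map must therefore be built from a constant number of tables with two indices, or with one. We draw Margulis expanders in space for the first case, and monotone expanders in the plane for the second.

**Algorithms for two and three types.** We run the bisection of [DQS] on a simplex of weights for the types. Interpolated counts and Hall's theorem then give the allocation, as in work on groups that share a piece [IM, HLS].

## 2 Flows and Degree

Fix $d\ge2$. A *grid flow* assigns an integer $f(a,i)$ to the edge from $a\in\mathbb Z^d$ to $a+e_i$. It has *size* $N$ if every edge with nonzero flow lies in $[-N+1,N-1]^d$. Let $\operatorname{div}f(a)$ be the net outflow at $a$. A *defect* is a point $a$ with $\operatorname{div}f(a)\ne\mathbf 1[a=0]$.

**Definition 1.** A *shape* is a pair $(\ell,c)$, where $\ell$ is an integer linear form and $c\in\{1,\dots,d\}$. A *feature* of this shape is a function
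$$z\mapsto g\big(\ell(z)+\pi(z_2),\,z_c\big)$$
on $\mathbb R^d$. Here $\pi$ is 1-Lipschitz with $\pi(0)=0$, and $g:\mathbb R^2\to[-1,1]$ is 1-Lipschitz in each argument.

A *lookup* is a function of the same form on $\mathbb Z^d$, with $\pi:\mathbb Z\to\mathbb Z$ and a table $T:\mathbb Z^2\to\{0,1\}$ in place of $g$. A feature or lookup is *unary* if $g$ or $T$ ignores its second argument.

**Definition 2.** A family of grid flows is *tabulated* if there are a fixed finite list of shapes and a fixed rule such that, for every $f$ in the family, the rule computes $(f(a,1),\dots,f(a,d))$ from the values at $a$ of lookups with those shapes. The tables and the functions $\pi$ may depend on $f$.

The next lemma is in the tradition of the path embeddings of [HPV, CD]. We use flows and degree, so crossings need no special treatment. Throughout, $\chi(y)$ equals $1$ for $|y|\le1/4$, equals $0$ for $|y|\ge1/2$, and is linear in between.

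**Lemma 1.** For every tabulated family there are $p$ shapes and, for $i=1,\dots,d$, disjoint compact sets $X_i^+,X_i^-\subseteq[-1,1]^p$ with the following property. Each flow of size $N$ in the family has features $w=(w_1,\dots,w_p)$ of these shapes such that
$$z_i\ge N\Rightarrow w(z)\in X_i^-,\qquad z_i\le-N\Rightarrow w(z)\in X_i^+.\tag{1}$$
If $w(z)$ is in none of the sets $X_i^\pm$, then every lattice point nearest to $z$ is a defect.

On a set of bounded diameter, each function $g$ depends on $O(1)$ table entries. If the lookups are unary, so are the features.

*Proof.* **A continuous map.** The *cell* of $a$ is $a+[-\frac12,\frac12]^d$. Let $S$ be the boundary of $[-1,1]^d$, and let $G_i(z)$ be $-2z_i$ truncated to $[-1,1]$. Outside the interior of cell $0$, the map $G$ takes values in $S$. Its degree is $\sigma=\pm1$ on the boundary of cell $0$, and zero on the boundary of every other cell.

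Given $f$, we define a map $F$. On the facet between $a$ and $a+e_i$, take a map into $S$ that agrees with $G$ on the boundary of the facet and changes the degree of cell $a$ by $-\sigma f(a,i)$. This is possible because $S$ is a $(d-1)$-sphere. The degree of cell $a+e_i$ changes by the opposite amount. So the degree on the boundary of cell $a$ becomes
$$\sigma\big(\mathbf 1[a=0]-\operatorname{div}f(a)\big).$$
If $a$ is not a defect, Hopf's theorem extends $F$ to a map of the whole cell into $S$. Otherwise extend it continuously into $[-1,1]^d$. Use $G$ itself on facets with no flow, and on cells $a\ne0$ with no flow on any facet.

The *pattern* of a facet consists of its direction, its flow, and the signs of the coordinates of its center. The pattern of a cell consists of the signs of the coordinates of $a$ and the flows on its facets. It determines the patterns of those facets. Make each choice above once per pattern, up to translation. The family has finitely many patterns, so all its maps $F$ share a modulus of continuity.

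**The features.** Add the lookups $\mathbf 1[a_i>0]$ and $\mathbf 1[a_i<0]$. Let $B=12(1+\max\|\ell\|_1)$, with the maximum over all shapes. For each original lookup and each residue $t$, also add $\mathbf 1[\pi(a_2)\equiv t\bmod B]$, viewed as a table indexed by $a_2$. The added lookups are unary, and their own function $\pi$ is zero.

Extend every $\pi$ to $\mathbb R$ by linear interpolation. For each lookup with table $T$, and each class $\xi\in(\mathbb Z/B)^2$, take the feature with the same shape and the same $\pi$, and with
$$g(v)=T(v')\,\chi(\|v-v'\|_\infty/B),$$
where $v'$ is a point of class $\xi$ nearest to $v$. For a unary lookup, do this in one dimension. By the choice of $B$:

> $(*)$ If $\|z-a\|_\infty\le3$, then the lookup at $a$ equals the value at $z$ of the feature whose class contains the table index read at $a$.

Finally add the unary features $\operatorname{dist}(z_i,B\mathbb Z)/B$ and $\operatorname{dist}(z_i-B/4,B\mathbb Z)/B$. Together they embed the circle $\mathbb R/B\mathbb Z$.

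**Separation.** Let $f,f'$ be in the family, with features $w,w'$ and maps $F,F'$. Suppose $\|w(z)-w'(z')\|_\infty<\eta<1$. The periodic features give $z'=z+Bv+e$ with $v\in\mathbb Z^d$, where $e\to0$ uniformly as $\eta\to0$. Assume $\|e\|_\infty\le1/2$.

Let $z$ lie in the cell of $a$, and let $b$ be a lattice point with $\|b-a\|_\infty\le2$. An added lookup reads congruent indices at $b$ and $b+Bv$. By $(*)$, its value for $f$ at $b$ and its value for $f'$ at $b+Bv$ differ by less than $1$, so they are equal. In particular, the original functions $\pi$ and $\pi'$ have the same residues at these points. The same argument now applies to the original lookups.

Hence the cell of $a$ and all cells touching it have the same patterns for $f$ as their translates by $Bv$ have for $f'$. It follows that $F'(z')=F(z+e)$. Fix $\eta$ so small that this implies $\|F(z)-F'(z')\|_\infty<1$.

Let $X_i^\pm$ be the closure of the set of all $w(z)$ with $F_i(z)=\pm1$, over the whole family. Then $X_i^+$ and $X_i^-$ are at distance at least $\eta$. Condition (1) holds because $F=G$ when $\|z\|_\infty\ge N$. In the cell of a non-defect some coordinate of $F$ is $\pm1$, which proves the claim about defects. ∎

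## 3 Finding a Defect under the Oracle Model

Let $H$ be a known directed graph with a source $s$, and let $\varphi$ assign to each arc an integer in $[-2,2]$. A *defect* of $\varphi$ is a vertex $x$ whose net outflow differs from $\mathbf 1[x=s]$. A query reveals $\varphi$ on one arc. For a constant $t$, we use two kinds of graphs.

- A *monotone graph* has vertices $\{1,\dots,N\}$. Its arcs are $x\to\psi(x)$, for at most $t$ strictly increasing partial maps $\psi$.
- A *shear graph* has vertices $\{0,\dots,N-1\}^2$. Its arcs come from at most $t$ maps of the form $(x,y)\mapsto(x+\lambda y+\beta,y)$ or $(x,y)\mapsto(x,y+\lambda x+\beta)$ modulo $N$, where $\lambda\in\{0,2\}$ and $0\le\beta<N$.

**Lemma 2.** Flows on monotone graphs can be drawn as a tabulated family in $\mathbb Z^2$ with unary lookups. Flows on shear graphs can be drawn as a tabulated family in $\mathbb Z^3$.

In both cases the grid flow has size $O(N)$, and its defects are those of $\varphi$ with a last coordinate $0$ appended. Each table entry depends on the flow on at most one arc. The functions $\pi$ depend only on $H$.

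*Proof.* Send one unit from the origin to $(s,0)$ along at most two axis-parallel segments. This flow is described by unary lookups. We then route the arcs of each map and add up the resulting flows.

*Monotone graphs.* For $D\subseteq\{1,\dots,N\}$, let $\pi(x)=|D\cap[1,x]|$. The *ranking path* of $x\in D$ is
$$(x,0)\to(x,x)\to(\pi(x),x)\to(\pi(x),0).$$
Send $\varphi(x)$ units along it. Put $\tilde\varphi(\pi(x))=\varphi(x)$ for $x\in D$, and extend both functions by zero. For $x\in D$ we have $a_2<x$ exactly when $\pi(a_2)<\pi(x)$. So the total flow is
$$\begin{aligned}
f(a,1)&=\varphi(a_2)\big(\mathbf 1[a_2\le a_1]-\mathbf 1[\pi(a_2)\le a_1]\big),\\
f(a,2)&=\mathbf 1[a_2\ge0]\big(\varphi(a_1)\mathbf 1[a_2<a_1]-\tilde\varphi(a_1)\mathbf 1[\pi(a_2)<a_1]\big).
\end{aligned}$$
These formulas use a constant number of unary lookups. The rank of $x$ in the domain of $\psi$ equals the rank of $\psi(x)$ in the image. We therefore route $x\to\psi(x)$ along one ranking path and backwards along another.

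*Shear graphs.* By symmetry, consider a map that changes $x$ to $x'$. Route its arcs along
$$(x,y,0)\to(x,y,x)\to(x',y,x)\to(x',y,0).$$
Put $\tilde\varphi(x',y)=\varphi(x,y)$, extend both by zero, and write $\langle\cdot\rangle$ for the residue modulo $N$. Then
$$\begin{aligned}
f(a,1)&=\varphi(a_3,a_2)\big(\mathbf 1[a_3\le a_1]-\mathbf 1[\langle a_3+\lambda a_2+\beta\rangle\le a_1]\big),\\
f(a,3)&=\mathbf 1[a_3\ge0]\big(\varphi(a_1,a_2)\mathbf 1[a_3<a_1]-\tilde\varphi(a_1,a_2)\mathbf 1[a_3<\langle a_1-\lambda a_2-\beta\rangle]\big).
\end{aligned}$$
Where the factor $\varphi$ or $\tilde\varphi$ is nonzero, the argument of $\langle\cdot\rangle$ lies in $(-3N,4N)$. Each comparison is thus a Boolean combination of boundedly many comparisons of a fixed linear form with a constant, and these are lookups. ∎

The following is a version of the separator argument for local search [LTT].

**Lemma 3.** Let $H$ have $M\ge4$ vertices and be connected as an undirected graph. Suppose every set of between $M/4$ and $M/2$ vertices is joined to its complement by at least $W$ arcs. Then a deterministic algorithm needs at least $W$ queries to find a defect.

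The proof is in Appendix A.1. We apply it to two known expanders.

- There are constants $t$ and $c>0$ such that, for all large $N$, some $t$ strictly increasing partial maps on $\{1,\dots,N\}$ satisfy $|\bigcup_\psi\psi(A)|\ge(1+c)|A|$ whenever $|A|\le N/2$ (Bourgain and Yehudayoff [BY]).
- The shear graph of the four maps with $\lambda=2$ and $\beta\in\{0,1\}$, viewed as an 8-regular undirected graph, has second eigenvalue at most $5\sqrt2<8$ (Margulis, Gabber and Galil; see [HLW, Theorem 8.2]). It therefore has constant edge expansion.

**Corollary 1.** Finding a defect deterministically takes $\Omega(N)$ queries on some monotone graphs, and $\Omega(N^2)$ queries on some shear graphs.

## 4 Envy-Free Cake Cutting and Voting

### 4.1 Utility functions and types

Fix $K\ge2$. A *monotone utility* is a function $u$ on closed intervals that vanishes on points and satisfies
$$0\le u(I')-u(I)\le K(|I'|-|I|)\qquad\text{for }I\subseteq I'.$$
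It is *strongly monotone* if the lower bound can be raised to $(|I'|-|I|)/K$. It is *additive* if it comes from a measure.

There are $k=d+1$ types $0,\dots,d$. Type $i$ has utility $u_i$ and $n_i\ge1$ players, and the algorithm knows each player's type. An *$\epsilon$-envy-free allocation* partitions the cake into $n$ intervals and gives $n_i$ of them to type $i$, each within $\epsilon$ of the best piece under $u_i$.

A *value query* returns $u_i(I)$. A *cut query* specifies one endpoint and a value, and returns the other endpoint if there is one. Our algorithms use only value queries, and our lower bounds allow both kinds. The lower bounds also cover the favorite-piece oracle of [DQS], which $n$ value queries simulate.

We need a form of the approximation theorem for threshold networks (compare [HSW]).

**Lemma 4.** Let $X^+,X^-\subseteq[-1,1]^p$ be disjoint and compact. There are rational affine functions $\alpha_1,\dots,\alpha_M$, an integer $0\le\nu\le M$ and a rational $\gamma\in(0,1]$ such that:

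1. the absolute values of the coefficients of each $\alpha_t$, including the constant term, sum to at most $1$;
2. at every point of $X^+$, more than $\nu$ of the functions exceed $\gamma$;
3. at every point of $X^-$, fewer than $\nu$ of them are at least $-\gamma$.

The proof is in Appendix A.2. The rest of this section proves our main lemma.

**Lemma 5.** Fix $d\ge2$, a list of $p$ shapes, and pairs of disjoint compact sets $X_i^\pm\subseteq[-1,1]^p$ for $i=1,\dots,d$. For every sufficiently large $n$ there are multiplicities $n_0,\dots,n_d$ with sum $n$, and a constant $\kappa>0$, with the following property.

For all $N\ge1$ and all features $w$ of these shapes that satisfy (1), there are utilities $u_0,\dots,u_d$ such that:

1. all slopes lie in $[0.9,1.1]$, and the utilities are additive if the features are unary;
2. a value or cut query can be answered from the functions $\pi$ and the restrictions of the functions $g$ to $O(1)$ sets of bounded diameter;
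3. from the values of the pieces in any $(\kappa/N)$-envy-free allocation, one can compute a point $z$ with $w(z)$ in none of the sets $X_i^\pm$.

### 4.2 The construction

We work on the cake $[0,n]$ and rescale lengths and values by $1/n$ at the end. The unit intervals are called *slots*. Slot $j$ has an *owner* type $o(j)$. The $j$-th cut will be at $j+y_j$ with $y_j$ small.

Apply Lemma 4 to each pair $X_i^\pm$. This gives a list of affine functions and a quota $\nu_i$ for each $i\ge1$, and we may use a common $\gamma$. Treat constant terms as coefficients of an extra unary feature $w_0\equiv1$.

**The intended computation.** Let $m$ be a large integer and let $h,\delta$ be small; they are fixed below. For $z\in\mathbb R^d$ put $z_0=-\sum_{i\ge1}z_i$. The intended displacements of the cuts are
$$Y_0=0,\qquad Y_j=Y_{j-1}+hz_{o(j)}+D_j^*.$$
For a *plain* slot, $D_j^*=0$. There are also four kinds of *special* slots. Each has a function $P_j(y,\Delta)$, which will be built into a utility. In the table, $s$ is the sum of the terms $D^*$ of all earlier Read slots.

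| Slot | Owner | $Y_{j-1}$ | $D_j^*$ | $P_j(y,\Delta)$ |
|---|---|---|---|---|
| Bend | $2$ | $mhz_2+s$ | $h\pi(z_2)$ | $h\pi(y/(mh))$ |
| Read | $c$ | $h\ell(z)+h\pi(z_2)+s$ | $\delta\beta\,w_q(z)$ | $\delta\beta\,g(y/h,\Delta/h)$ |
| Unbend | $2$ | $mhz_2+h\pi(z_2)+s$ | $-h\pi(z_2)$ | $-h\pi(t)$, where $mt+\pi(t)=y/h$ |
| Vote | $i$ | $mh(z_i-z_0)+s$ | $0$ | $y/m$ |

Here $\ell,c,\pi,g$ belong to the feature $w_q$ being read, and $\beta$ is a coefficient. The *carrier* of a Vote slot is type $0$. The carrier of any other special slot is its owner.

For each $i\ge1$ and each function $\alpha=\sum_q\beta_qw_q$ in its list, lay down the following special slots:

1. for each $q$, a Bend, a Read with $\beta=\beta_q$, and an Unbend;
2. one Vote owned by $i$;
3. the slots of step 1 again, with $\beta=-\beta_q$.

Then $|s|\le\delta$ throughout, $s=\delta\alpha(w(z))$ at the Vote, and $s=0$ after step 3.

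Before each special slot, insert a run of plain slots that gives $Y_{j-1}$ the linear part shown in the table. This is possible because every integer linear form can be written as $\sum_{i=0}^dc_iz_i$ with all $c_i\ge1$. Order the run so that its last slot is not owned by the carrier of the special slot. After the last special slot, a further run returns $Y$ to zero.

The terms $z_{o(j)}$ now sum to the zero form, so each type owns equally many slots. To obtain any desired residue of $n$ modulo $k$, begin the whole sequence with at most $k-1$ extra Bend slots with $\pi(t)=-t$, each preceded by its run. Each of these slots adds $hz_2-hz_2=0$ and needs no Unbend.

Finally append $\Gamma$ *guard* slots for each type, with $D_j^*=0$. Thus $Y_n=0$.

**Parameters.** The number $J$ of special slots does not depend on $m$. Take $m=\lceil100J/\gamma\rceil$. Take any $\Gamma$ that exceeds both $m$ and the number of non-guard slots. This allows every sufficiently large $n$. Set
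$$\mu=\frac1{100n^2},\quad\rho=\frac\mu{10},\quad r=\frac\rho4,\quad h=\frac r{2kN},\quad\delta=\frac hm,\quad\epsilon=\frac{\gamma\delta}{100n}.$$
After rescaling, the tolerance is $\epsilon/n=\kappa/N$ for a constant $\kappa$.

For $i\ge1$, let $n_i$ be $\nu_i$ plus the number of slots owned by $i$ that are not Votes. The remaining players have type $0$. Every $n_i$ is at least $\Gamma$.

**Utilities.** A type is *eligible* for a slot if it is the owner or the carrier. Let $\mu_{ij}=0$ if $i$ is eligible for slot $j$. Otherwise let $\mu_{ij}=r$ if $j$ is a guard, and $\mu_{ij}=\mu$ if it is not.

Let $\hat P_j$ be $P_j$ truncated to $[-\rho,\rho]$. If $P_j$ depends only on $y$, put
$$R_j(a,b)=Q_j(a)-Q_j(b),\qquad Q_j(x)=\chi(x-j+1)\,\hat P_j(x-j+1).$$
Otherwise put
$$R_j(a,b)=\chi(a-j+1)\,\chi(b-j)\,\hat P_j(a-j+1,\ b-a-1).$$
Define
$$u_i([a,b])=(b-a)-\sum_j2\mu_{ij}\Big|[a,b]\cap\big[j-\tfrac34,j-\tfrac14\big]\Big|-\sum_{j\text{ carried by }i}R_j(a,b).$$

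This vanishes when $a=b$. Special slots are never adjacent, so when an endpoint moves, at most one term $R_j$ varies at a time. It varies at rate at most $2/m+4\rho$. All slopes therefore lie within $2\mu+2/m+4\rho<0.1$ of $1$. If the features are unary, every $R_j$ has the first form, so $u_i$ is additive. This proves part 1.

At most two terms $R_j$ are nonzero on any interval, which gives part 2 for value queries. For a cut query, first delete the Read terms. This changes values by at most $2\delta$, so it confines the answer to a known interval of length $O(\delta)$. On that interval only $O(1)$ Read terms matter, and their arguments vary by $O(\delta/h)$. This proves part 2.

### 4.3 Envy-free allocations follow the computation

Take any $\epsilon$-envy-free allocation, with cuts $j+y_j$ and $y_0=y_n=0$. Piece $j$ has length $1+\Delta_j$, where $\Delta_j=y_j-y_{j-1}$. Let $1+\theta_i$ be the largest value of a piece under $u_i$. Let $\tau$ be the mean of the $\theta_i$, and define $z$ by
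$$\theta_i=\tau+hz_i\qquad(i=0,\dots,d).$$
We show that this $z$ satisfies part 3.

**Step 1: pieces stay near their slots.** Every value is within $n\mu+2\rho\le1/(50n)$ of the length of the interval. Envy-freeness then forces any two lengths to differ by at most $1/(25n)+\epsilon\le1/(20n)$. Hence $|y_j|\le1/20$ for all $j$.

So type $i$ values piece $j$ at $1+\Delta_j-\mu_{ij}$, apart from at most one correction of size at most $\rho$. Guards have no corrections. By the ordering of the runs, an eligible type has a correction only when it carries slot $j$. That correction is $-\hat P_j(y_{j-1},\Delta_j)$.

**Step 2: the guards.** Since $n_i\ge\Gamma$ exceeds the number of non-guards, every type $i$ receives some guard piece $j$. Then $\theta_i\le\Delta_j+\epsilon$, while $\theta_{i'}\ge\Delta_j-r$ for every $i'$. Thus
$$\max_i\theta_i-\min_i\theta_i\le r+\epsilon.\tag{2}$$
If a guard $j$ goes to a type $i\ne o(j)$, then $\theta_i\le\Delta_j-r+\epsilon$ and $\theta_{o(j)}\ge\Delta_j$. In that case
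$$\theta_{o(j)}-\theta_i\ge r-\epsilon.\tag{3}$$
These inequalities and (2) also give $\theta_{o(j)}-2\epsilon\le\Delta_j\le\theta_{o(j)}$ for every guard, whoever receives it.

**Step 3: the other pieces.** By (2), an ineligible type receiving a non-guard piece would have envy at least $\mu-2\rho-r-\epsilon>\epsilon$. So these pieces go to eligible types. It follows that, for every slot,
$$|\Delta_j-\theta_{o(j)}-D_j|\le2\epsilon.\tag{4}$$
Here $D_j=0$ for plain slots and guards, and $D_j=\hat P_j(y_{j-1},\Delta_j)$ for Bend, Read and Unbend slots. For a Vote owned by $i$,
$$D_j=\min(0,V_j),\qquad V_j=\theta_0-\theta_i+\hat P_j(y_{j-1}).$$
Indeed, at a Vote we have both $\Delta_j\le\theta_i$ and $\Delta_j\le\theta_0+\hat P_j(y_{j-1})$, and the inequality of the receiving type is tight to within $\epsilon$. This also shows that type $i$ receives the piece if $V_j>\epsilon$, and type $0$ receives it if $V_j<-\epsilon$.

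**Step 4: the errors are small.** Let $E=\max_j|y_j-Y_j|$. We claim that every special slot satisfies
$$|D_j-D_j^*|\le3(\delta+E)/m.\tag{5}$$
By (2), both $|hz_2|$ and $|h(z_i-z_0)|$ are at most $r+\epsilon<\rho$. So truncation does not affect the intended values.

- For a Bend or Unbend, $D_j^*=\hat P_j(Y_{j-1}-s)$, and $\hat P_j$ is $1/(m-1)$-Lipschitz.
- For a Vote, $V_j=\hat P_j(y_{j-1})-\hat P_j(Y_{j-1}-s)$, and $\hat P_j$ is $1/m$-Lipschitz.
- For a Read, the two arguments of $g$ differ from those in $w_q(z)$ by at most $(\delta+E)/h$ and $(\delta+2E)/h$. The factor in front of $g$ is at most $\delta=h/m$.

In each case (5) follows.

Summing (4) and (5) gives $|y_j-Y_j-j\tau|\le A$ for all $j$, where $A=3J(\delta+E)/m+2n\epsilon$. Since $y_n=Y_n=0$, we get $n|\tau|\le A$. Therefore
$$E\le2A\le0.06\,\gamma(\delta+E)+0.04\,\gamma\delta,$$
and so $E\le\gamma\delta/2$.

**Step 5: the votes.** At the Vote for $\alpha$ we now have $|y_{j-1}|/m\le r+\epsilon+2\delta/m<\rho$. Hence there is no truncation, and
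$$|mV_j-\delta\alpha(w(z))|\le\gamma\delta/2.$$
Also $\gamma\delta/(2m)>\epsilon$. So the owner receives this piece if $\alpha(w(z))>\gamma$, and does not receive it if $\alpha(w(z))<-\gamma$.

For $i\ge1$, let $v_i$ be the number of Vote pieces that type $i$ receives. By Lemma 4,
$$w(z)\in X_i^+\Rightarrow v_i>\nu_i,\qquad w(z)\in X_i^-\Rightarrow v_i<\nu_i.\tag{6}$$

**Step 6: counting.** Suppose some guard does not go to its owner. Let $a$ maximize $\theta_i$ and let $b$ minimize it. By (3), $\theta_a-\theta_b\ge r/2$. Both $\theta_a$ and $\theta_b$ are then at least $r/(2k)=hN$ from the mean, so $z_a\ge N$ and $z_b\le-N$. Again by (3), type $a$ receives no guard of another type, and type $b$ loses none of its own.

If $a\ne0$, then (1) and (6) give $v_a<\nu_a$, so type $a$ receives fewer than $n_a$ pieces. If $a=0$, then $b\ne0$ and $v_b>\nu_b$, so type $b$ receives more than $n_b$ pieces. Both are impossible.

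Thus every guard goes to its owner, and $v_i=\nu_i$ for all $i\ge1$. By (6), $w(z)$ lies in none of the sets $X_i^\pm$. This proves Lemma 5. ∎

## 5 Complexity with Three and Four Types

Applying Lemmas 2, 1 and 5 in turn reduces finding a defect to cake cutting with $\epsilon=\Theta(1/N)$, for every sufficiently large constant $n$. Monotone graphs give three additive types, and shear graphs give four types. All the utilities are strongly monotone. Each cake query costs $O(1)$ arc queries, and decoding the answer takes $kn$ further value queries. Normalizing the value of the whole cake to $1$ affects only constants.

**Theorem 1.** For every sufficiently large constant $n$, finding an $\epsilon$-envy-free allocation for three types is PPAD-complete when the utilities are given by polynomial-time algorithms and $\epsilon$ is given in binary. This holds for additive utilities with densities in $[0.9,1.1]$.

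*Proof.* Membership is proved in [DQS]. For hardness we start from End-of-Line [P]. We are given successor and predecessor circuits for a graph on $\{0,1\}^b$ with in- and out-degrees at most one, together with a source. We must find another unbalanced vertex.

Encode a vertex $x$ by the word $\bar x=110\,x_10\,x_20\cdots x_b0$ of length $L=2b+3$. In a concatenation of such words, $11$ occurs exactly at the start of each word.

Let $H$ be the de Bruijn graph on strings of length $2L$, whose arcs drop the first bit and append a bit. With the strings in lexicographic order, it is a monotone graph with four maps. For each edge $x\to y$, send one unit from $\bar x\bar x$ to $\bar y\bar y$ by sliding a window along $\bar x\bar x\bar y\bar y$. Take the doubled code of the given source as the source of $H$. The defects are exactly the strings $\bar x\bar x$ with $x$ a solution.

A window determines its offset modulo $L$, so at most two of the offsets $0,\dots,2L-1$ are possible. For either offset, the window contains all of $\bar x$ or all of $\bar y$ in a known position. This determines the edge $x\to y$. So the flow on an arc is at most $2$ and is computable in polynomial time.

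The domains and images of the four maps are arithmetic progressions, so their rank functions $\pi$ are also computable in polynomial time. The equation in an Unbend slot is solved by binary search for the correct linear segment. The list of slots and the coefficients from Lemma 4 are constants. Hence the utilities can be evaluated exactly on rational inputs in polynomial time. ∎

**Theorem 2.** For every sufficiently large constant $n$, a deterministic algorithm using value and cut queries needs:

1. $\Omega(1/\epsilon)$ queries for three types with additive, strongly monotone utilities;
2. $\Omega(1/\epsilon^2)$ queries for four types with strongly monotone utilities.

For every $\eta>0$ and every constant $n$ that is sufficiently large in terms of $\eta$, a randomized algorithm with success probability $2/3$ needs $\Omega(\epsilon^{-1+\eta})$ and $\Omega(\epsilon^{-2+\eta})$ queries, respectively.

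*Proof.* The deterministic bounds follow from the reduction and Corollary 1.

For the randomized bounds we use a result of Chen and Teng [CT, Theorems 2.6 and 3.1]. Consider a directed subgraph of the grid $\{1,\dots,b\}^D$ consisting of one path with a known start and some disjoint cycles. For fixed $D\ge2$, finding the end of the path takes $\Omega(b^{D-1})$ expected predecessor and successor queries. An answer can be checked, so the bound also holds with bounded error.

This grid is a subgraph of a monotone graph with $N=b^D$, using the maps $x\mapsto x+b^j$. For even $D$ it is also a subgraph of a shear graph with $N=b^{D/2}$ and $\lambda=0$. The reduction gives the bounds $\Omega(N^{1-1/D})$ and $\Omega(N^{2-2/D})$. Take an even $D\ge2/\eta$. ∎

## 6 Algorithms for Two and Three Types

**Theorem 3.** For at most two types with monotone utilities, an $\epsilon$-envy-free allocation can be found with time and value queries polynomial in $n$ and $\log(K/\epsilon)$. For three types with strongly monotone utilities and fixed $n$ and $K$, it can be found with $O(1/\epsilon)$ value queries.

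First assume that the utilities are strongly monotone and $k\le3$. For a probability vector $\omega$ on the types, let
$$U_\omega(I)=\max_i\omega_iu_i(I).$$
The *label* of $I$ is a type attaining the maximum. If $I$ is a point, choose a type of largest weight. Comparing with a type of largest weight shows that every label $i$ has $\omega_i\ge1/(kK^2)$. So the slopes of $U_\omega$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda=kK^3$.

Call a partition *$\delta$-balanced* for $\omega$ if the $U_\omega$-values of its $n$ pieces differ by at most $\delta$.

**Lemma 6.** The cuts of any two $\delta$-balanced partitions for $\omega$ differ by at most $\Lambda^{O(n)}\delta$. A $0$-balanced partition exists. A $\delta$-balanced one can be found with time and value queries polynomial in $n$ and $\log(\Lambda/\delta)$.

The proof is in Appendix A.3.

*Proof of Theorem 3.* Subdivide the segment or triangle of weights by the regular grid of mesh $\delta$. At each vertex $\omega$, fix a $\delta$-balanced partition $x(\omega)$, computed when it is first needed. Let $C_i(\omega)$ be the number of its pieces with label $i$. Extend $C$ linearly over each cell.

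Refine the grid by a factor of $2nk^2$. Color each vertex of the fine grid by a type $i$ with $C_i\ge n_i$, which exists because $\sum_iC_i=n$. Since $C_i=0$ on the face $\omega_i=0$, this is a Sperner coloring. Each $C_i$ varies by less than $1/k$ on a fine cell. So on a fully colored fine cell, $C_i>n_i-1/k$ for all $i$.

Consider the coarse cell containing it. Call piece $j$ *acceptable* to type $i$ if it has label $i$ at some vertex of this cell. For any nonempty set $A$ of types, the number of pieces acceptable to some member of $A$ is at least
$$\sum_{i\in A}C_i>\sum_{i\in A}n_i-1.$$
By Hall's theorem, the pieces can be assigned so that each type $i$ gets $n_i$ acceptable ones.

Use the partition $x(\omega)$ at any vertex $\omega$ of the coarse cell. If piece $j$ has label $i$ at the vertex $\omega'$, then in $x(\omega')$ it is within $kK^2\delta$ of the best piece for type $i$. The partition $x(\omega')$ is $(1+2K)\delta$-balanced for $\omega$. By Lemma 6, the envy in $x(\omega)$ is at most $\Lambda^{O(n)}\delta$. So it suffices to take $\delta=\epsilon/\Lambda^{O(n)}$.

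*Two types.* Binary search finds a fully colored cell using $O(\log(n/\delta))$ balanced partitions. If the utilities are only monotone, first add $\epsilon|I|/2$ to each, replace $K$ by $\max(K+1,2/\epsilon)$, and solve with tolerance $\epsilon/2$.

*Three types.* Here $\delta=\Theta(\epsilon)$. We use the bisection of [DQS, Algorithm 1]. It repeatedly halves a region and keeps a half of nonzero index, where the index is read from the colors on the boundary. The perimeters decrease geometrically, so the vertices to be colored lie on a walk of length $O(1/\epsilon)$.

Compute the first balanced partition by Lemma 6. Every later coarse vertex $\omega$ is within $O(\delta)$ of a vertex $\omega'$ already processed. The $0$-balanced partition for $\omega$ is then within $O(\delta)$ of $x(\omega')$. Rounding its cuts down to multiples of $\delta/(4\Lambda)$ leaves it $\delta$-balanced. So $x(\omega)$ can be found by testing $O(1)$ candidates, and the total number of queries is $O(1/\epsilon)$. ∎

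**Theorem 4 (matching bounds).** Fix $K\ge2$ and a sufficiently large $n$. With at most $k$ types, the deterministic query complexity is:

1. $\Theta(1/\epsilon)$ for additive utilities and $k\ge3$;
2. $\Theta(1/\epsilon)$ for strongly monotone utilities and $k=3$;
3. $\Theta(1/\epsilon^2)$ for monotone or strongly monotone utilities and $k\ge4$.

*Proof.* Theorem 2 gives the lower bounds, and Theorem 3 gives the upper bound in part 2. Rounding an exactly envy-free allocation to a grid of mesh $\epsilon/(4K)$ creates envy at most $\epsilon$. For part 3 it therefore suffices to query all grid intervals, and for part 1 all grid prefixes. ∎

## 7 Discussion and Conclusion

For three monotone types that are neither additive nor strongly monotone, we know only that the complexity lies between $1/\epsilon$ and $1/\epsilon^2$. The obstacle for our algorithm is that a flat utility lets the balanced partition move far under a small change of weights. We also do not know how few players suffice for Theorem 4, or whether the loss of $\eta$ in the randomized bounds is necessary.

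## Appendix

### A.1 Proof of Lemma 3

Ignore the directions of arcs when speaking of trails and connectivity. The adversary keeps a vertex set $C$, connected by unqueried arcs, such that all arcs between $C$ and its complement have been queried. It also keeps a trail from $s$ to a vertex of $C$ that uses no unqueried arc inside $C$. Initially $C$ contains all vertices and the trail is empty. Queries are answered according to the unit flow along the trail.

When a queried arc splits $C$, the adversary keeps the larger part. If the trail ends in the other part, it is first extended through unqueried arcs of that part and then across the queried arc. This preserves the invariants and all earlier answers.

The end of the trail is the only defect. While $|C|\ge2$, the trail can still be extended to any vertex of $C$, so the algorithm cannot stop. The first time that $|C|\le M/2$, we have $|C|>M/4$. At that time at least $W$ arcs have been queried. ∎

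### A.2 Proof of Lemma 4

The functions $e^{\langle\lambda,w\rangle}$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, some sum $\sum_{q=1}^Q\psi_q$ with $\psi_q(w)=c_qe^{\langle\lambda_q,w\rangle}$ is positive on $X^+$ and negative on $X^-$. Scale it so that it exceeds $Q$ on $X^+$ and is below $-Q$ on $X^-$.

Choose an integer $L$ exceeding all $|\psi_q|$ on the cube. For each $q$ and each $t\in\{-L+\frac12,\dots,L-\frac12\}$, there is an affine function with the same sign as $\psi_q-t$ everywhere. For fixed $q$ and $w$, at least $L+\psi_q(w)-\frac12$ of these functions are positive at $w$, and at most $L+\psi_q(w)+\frac12$ are nonnegative.

Put $\nu=QL$. Then the $(\nu+1)$-th largest of all these affine functions is positive on $X^+$, and the $\nu$-th largest is negative on $X^-$. By compactness, both statements hold with a uniform margin. Perturb the coefficients to rationals and scale them down. ∎

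### A.3 Proof of Lemma 6

Write $U=U_\omega$. Any two intervals satisfy
$$|b-b'|\le\Lambda\,\big|U([a,b])-U([a',b'])\big|+\Lambda^2|a-a'|.\tag{7}$$
To see this, extend both intervals to the left endpoint $\min(a,a')$ and use the slope bounds.

Let $x,x'$ be $\delta$-balanced. At the first $j\ge1$ with $x_j\le x'_j$, piece $j$ of $x$ is contained in piece $j$ of $x'$. Symmetrically, some piece of $x'$ is contained in a piece of $x$. So corresponding values differ by at most $2\delta$. Induction with (7) gives the first claim.

For $t\in[0,\Lambda]$, define $x_0=0$ and $x_1,\dots,x_{n-1}$ by
$$U([x_{j-1},x_j])=\min\{t,\ U([x_{j-1},1])\}.$$
Let $R(t)=U([x_{n-1},1])-t$. This partition is $|R(t)|$-balanced. Indeed, either the first $n-1$ pieces all have value $t$, or the last piece is a point and all values lie in $[0,t]$ with $t=-R(t)$.

By (7), $R$ is $\Lambda^{O(n)}$-Lipschitz, and errors in locating the cuts grow by a factor of at most $\Lambda^{O(n)}$. Also $R(0)\ge0\ge R(\Lambda)$, so $R$ has a zero. Binary search on $t$, with a binary search for each cut, all to precision $\delta/\Lambda^{O(n)}$, gives a $\delta$-balanced partition. ∎
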